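# Completing a State Representation Costs Time Exponential Only in What It Misses

Claude

*Autonomous unpublished manuscript*

## Abstract

Discovering the state of a dynamical system from data is computationally hard in general, but a user can often supply most of the state by hand. Jiang, Kulesza and Singh showed that an imperfect representation $f$ of a system $M$ leaves $r=\operatorname{rank}(M)-\operatorname{rank}(f;M)$ tests to be discovered, and gave algorithms that are consistent with infinite data. We show that this number is the exponent of the cost of learning. Every finite-rank system can be learned in total variation, with any $f$, in time $N^{O(r+1)}$. Here $N$ bounds $r$, the horizon, the alphabet size, the dimension of $f$ and the inverse accuracy. No core tests or histories are supplied, and nothing is assumed about singular values, mixing, or the irrelevant components of $f$. A second algorithm uses only $N^{O(1)}$ trajectories, and the exponent of its running time is also independent of the rank and of the dimension of $f$. A statistical query lower bound shows that an exponent linear in $r$ is necessary, even for binary observations. As an application, hidden Markov models with boundedly many aliased states are learnable in polynomial time under arbitrary transitions.

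## 1 Introduction

A model of a dynamical system has to summarize the past well enough to predict the future. Predictive State Representations (PSRs) use predictions of observable events as this summary [2], and spectral algorithms estimate them efficiently when certain matrices of probabilities are well conditioned [3]. Some restriction appears unavoidable, because Hidden Markov Models (HMMs) can encode noisy parities [4].

Domain knowledge offers another way around the difficulty. In the PSR-$f$ of Jiang, Kulesza and Singh [1], the user provides a function $f$ of the history and the learner adds what is missing. Their theory counts the missing dimensions, and their experiments suggest that a small count makes learning easier. Their guarantees, however, are asymptotic, and they assume that suitable tests and histories are available. Even with one dimension missing, the system can have high rank, long memory and arbitrarily small singular values, and the useful part of $f$ can be mixed with irrelevant information. A search over model parameters would put the dimension of $f$ in the exponent of the running time.

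In this work we prove that only the missing dimensions belong in the exponent. The proof has two parts. First, $f$ can always be completed approximately by predicting *its own values* up to $r$ steps ahead. The coefficients of this completion are exponential in $r$ alone. Second, an approximate completion can be learned without core histories. The learner solves a least squares problem along each sequence and uses its residuals to construct the history features that it lacks. We also show that the exponent is tight up to a constant for statistical query algorithms, and that a small PSR-$f$ model does not by itself make learning easy.

## 2 Background

A system $M$ emits $X_1,X_2,\dots$ from a finite set $\mathcal O$. Let $H_t=X_1\cdots X_t$, and let $P(h)$ be the probability that $H_{|h|}=h$. We write $x_t$ for the length-$t$ prefix of a sequence $x$, $\varnothing$ for the null sequence, and $v[1]$ for the first coordinate of a vector. Unmarked norms are Euclidean or operator norms.

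To **learn** $M$ is to output, from independent trajectories and with probability at least $0.9$, a distribution $Q$ within total variation (TV) distance $\varepsilon$ of the law of $H_L$. One must be able to sample and evaluate $Q$ within the stated time bound. Time counts operations on real numbers.

**Realizations** A *realization* of $M$ is a Markov chain $S_0,S_1,\dots$ on a countable set, with a time-independent kernel $\mathsf T(o,s'|s)$, that emits $X_{t+1}$ on moving from $S_t$ to $S_{t+1}$. An HMM is a realization. So is the chain $S_t=H_t$ on histories of positive probability. For a bounded function $g$ of the state, define the shifts

$$(\tau_o g)(s)=\sum_{s'}\mathsf T(o,s'|s)\,g(s'),\qquad \tau_{o_1\cdots o_j}=\tau_{o_1}\cdots\tau_{o_j}.$$

They satisfy $\sum_{|w|=j}|\tau_wg(s)|\le\|g\|_\infty$. A space of bounded functions is *invariant* if it contains the constants and is closed under all shifts.

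**Relevance** On the history chain, the predictions $h\mapsto P(w|h)$ span an invariant space $\mathcal V_M$ of dimension $\operatorname{rank}(M)$. For $f:\mathcal O^*\to\mathbb R^m$, the number of linearly relevant components is [1, Prop. 6]

$$\operatorname{rank}(f;M)=\dim\big(\mathcal V_M\cap\operatorname{span}(f_1,\dots,f_m)\big).$$

## 3 Deficiency: Definitions and Properties

**Definition 1.** *The deficiency of $f$ is $\operatorname{rank}(M)-\operatorname{rank}(f;M)$.*

By [1, Thm. 2], this is the size of a minimal set of core tests with respect to $f$. Our main result gives it a computational meaning. All constants in $O(\cdot)$ are absolute.

**Theorem 1 (Main result).** *Let $M$ be any system of finite rank, and let $f:\mathcal O^*\to\mathbb R^m$ be any function of deficiency at most $r$. Let $N\ge\max\{L,|\mathcal O|,m,r,1/\varepsilon,10\}$ be an integer. Given $r$, one can learn $M$ from trajectories of length $L+r$ using either*

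*(a) $N^{O(r+1)}$ time and trajectories, or*

*(b) $N^{O(1)}$ trajectories and $N^{O(1+|\mathcal O|r^2)}$ time.*

*The values of $f$ are needed only on prefixes of the training trajectories.*

We prove the theorem for a broader kind of side information. Suppose that each trajectory comes with random *features* $\phi_t\in[-1,1]^d$, where $\phi_t[1]=1$. They may depend on the past or the future, or be noisy annotations.

**Definition 2 (Visibility).** *A function $g$ is $(\Gamma,\nu)$-visible through time $T$ if, for every $t\le T$, some $\lambda_t$ with $\|\lambda_t\|\le\Gamma$ satisfies*

$$\mathbb E\,\big|\,\mathbb E[\lambda_t^\top\phi_t-g(S_t)\mid H_t]\,\big|\le\nu .$$

The learner is told neither which functions are visible nor their weights $\lambda_t$.

**Theorem 2.** *In any realization, let $\mathcal V$ be an invariant space. Let $\mathcal U\subseteq\mathcal V$ be a subspace of codimension at most $r$ that contains the constants. Let $N\ge\max\{L,|\mathcal O|,\dim\mathcal V,d,r,1/\varepsilon,10\}$ be an integer. Suppose every $u\in\mathcal U$ with $\|u\|_\infty\le1$ is $(N,\nu)$-visible through time $L+r$. Then, given $N$ and $r$, one can learn $M$ with resources (a) if $\nu\le N^{-C(r+1)}$, and with resources (b) if $\nu\le N^{-C}$. Here $C$ is an absolute constant.*

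Allowing $\nu>0$ means that relevance need not be exact. Taking the next few observations as features gives a result that needs no input from the user.

**Corollary 1 (Aliased HMMs).** *Consider an HMM with $n$ states and arbitrary transitions and initial distribution. Let $\mathbf O\in\mathbb R^{|\mathcal O|^\ell\times n}$ give the law of the next $\ell\ge1$ observations from each state. Suppose $\mathbf O$ has at least $n-r$ singular values of size at least $\gamma$, where $r\le n$ and $\gamma\le1$. Then the HMM can be learned with resources (a) or (b), where $N\ge\max\{L,|\mathcal O|^\ell,n,1/\gamma,1/\varepsilon,10\}$.*

For example, suppose the observation is a function of the state and there are $r$ more states than distinct observations. Then the corollary applies with $\ell=\gamma=1$.

### 3.1 Certificates

We now describe what a completion has to provide. For $|h|=t$, let

$$v^*(h)=\mathbb E\big[\mathbb 1\{H_t=h\}\,\phi_t\big],\qquad\text{so that } v^*(h)[1]=P(h).$$

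We seek linear equations that these vectors nearly satisfy and that determine $P$ stably. The equations may involve $k\le N$ auxiliary variables per step.

Fix matrices $A_o\in\mathbb R^{N\times k}$, called the *hidden block*. Let $E_0$ include $\mathbb R^k$ as the first $k$ coordinates of $\mathbb R^N$. Let $\theta\in\mathbb R^p$ list the entries of matrices $\Theta_{t,o}\in\mathbb R^{N\times2d}$ for $0\le t<L$ and $o\in\mathcal O$, so that $p=2dNL|\mathcal O|$.

A *track* along $x=o_1\cdots o_T$, where $1\le T\le L$, is a list of pairs $(v_t,y_t)\in\mathbb R^d\times\mathbb R^k$ for $0\le t\le T$, with $v_0[1]=1$ and $y_0=0$. Its residuals are

$$e_t=\Theta_{t,o_{t+1}}\begin{bmatrix}v_t\\ v_{t+1}\end{bmatrix}+E_0y_{t+1}-A_{o_{t+1}}y_t,\qquad 0\le t<T. \tag{1}$$

**Definition 3 (Certificate).** *The vector $\theta$ is a certificate with error $\xi$ if the following hold.*

*(C1) For some function $y^*$ with $y^*(\varnothing)=0$, the residuals $e^*(h,o)$ of $(v^*,y^*)$ on the steps from $h$ to $ho$ satisfy $\sum_{|h|<L}\sum_o\|e^*(h,o)\|\le\xi$.*

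*(C2) There are weights $c(w)\ge0$, with $\sum_{|w|=j}c(w)\le N^2$ for each $j\le L$, such that any two tracks along the same sequence satisfy*

$$|v_T[1]-v'_T[1]|\le\sum_{t<T}c(o_{t+2}\cdots o_T)\,\|e_t-e'_t\|.$$

There are two ways to account for the missing dimensions. One is to guess their hidden block, which in suitable coordinates has few entries. The other is to make them visible through future features. To keep the dimension small, we compress those features with independent uniform signs $\zeta_i(w)$, for $i\le J:=1200r^2$ and $1\le|w|\le r$:

$$\phi_t^+=\Big(\phi_t,\ \big(\zeta_i(X_{t+1}\cdots X_{t+j})\,\phi_{t+j}\big)_{i\le J,\ 1\le j\le r}\Big). \tag{2}$$

**Theorem 3 (Certificates exist).** *Under the hypotheses of Theorem 2, let $0<\delta\le N^{-6}$.*

*(a) With probability at least $0.99$, the features $\phi^+$ with $k=0$ admit a certificate of norm at most $N^{O(1)}(3/\delta)^r$ and error $N^{O(1)}(\delta+(3/\delta)^r\nu)$.*

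*(b) For some $k\le r$ and some hidden block, the features $\phi$ admit a certificate of norm at most $N^{O(1)}$ and error $N^{O(1)}(\delta+\nu)$. Each $A_o$ vanishes below row $2k$ and has entries in $\delta\mathbb Z\cap[-3N,3N]$.*

The proof is in Appendix A. For (a), we enlarge $\mathcal U$ whenever a shift leaves it by more than $\delta$. This happens at most $r$ times, and each enlargement multiplies the coefficients by at most $3/\delta$. The directions that are never added have little effect over $L$ steps.

## 4 Learning a Completion

The certificate of Theorem 3(a) has error roughly $\delta$ and norm roughly $\delta^{-r}$, so a guarantee involving their product would be useless. This section gives a learner whose accuracy depends on the norm only logarithmically. It receives the features and the hidden block, and it never estimates $\theta$.

**Eliminating the auxiliary variables** Fix $x$ of length $T$ and positive weights $Q(x_t)$ for $t<T$. The vector $(e_t/Q(x_t))_{t<T}$ is a term bilinear in $(\theta,v)$ plus a term linear in $y$. Project it orthogonally away from the range of the second term, and write the result as $G_x(v)^\top\theta$. Then

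$$\|G_x(v)^\top\theta\|^2=\min_y\sum_{t<T}\frac{\|e_t\|^2}{Q(x_t)^2},\qquad G_x(v)=\sum_{t<T}\frac{G_{x,t}(v_t,v_{t+1})}{Q(x_t)}. \tag{3}$$

Here $G_{x,t}(a,b)^\top\theta$ is the projection of the vector that has $\Theta_{t,o_{t+1}}[a;b]$ in block $t$ and zeros elsewhere. Thus $G_{x,t}$ is a known linear map, and $\|G_{x,t}(a,b)\|_F\le\sqrt N\,\|(a,b)\|$.

### 4.1 Prediction by least squares

The model is a positive definite matrix $\Sigma\in\mathbb R^{p\times p}$. Training will keep $\|\Sigma^{1/2}\theta\|$ small for the unknown certificate. Any $v$ for which $\Sigma^{-1/2}G_x(v)$ has moderate norm then nearly satisfies the certificate's equations.

---

**Algorithm 1** The model $Q$ defined by $\Sigma$

**Input:** a history $h$ with $|h|<L$, and the values of $Q$ on its prefixes, where $Q(\varnothing)=1$ and $Q(h)>0$.

1. For each $x=ho$, let $\hat v$ be the least-norm minimizer of $\|\Sigma^{-1/2}G_x(v)\|_F$ subject to $v_0[1]=1$. Let $\rho(x)$ be the minimum.
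2. Set $\hat p(x):=\hat v_{|x|}[1]$ and $Z_x:=\Sigma^{-1/2}G_x(\hat v)/\rho(x)$, with $Z_x:=0$ if $\rho(x)=0$.

**Output:** $Q(o|h)\propto\max\{\hat p(ho),0\}$, or the uniform distribution if all these values vanish.

---

### 4.2 Constructing history features from residuals

Put $\mu(ho)=Q(h)$ for $|h|<L$. Sums over $x$ range over the support of $\mu$, and $G_x(v^*)$ uses $v_t=v^*(x_t)$. Define

$$\mathbf C=\sum_x\mu(x)\,G_x(v^*)Z_x^\top. \tag{4}$$

The normal equations give $\sum_x\mu(x)\rho(x)=\operatorname{tr}(\Sigma^{-1/2}\mathbf C)$. So whenever the least squares values are large on average, $\mathbf C$ contains a direction that $\Sigma$ lacks. We can estimate $\mathbf C$ without importance weights, by continuing real histories with the current model.

---

**Algorithm 2** Learning $\Sigma$

**Input:** a precision $\eta\in(0,1]$.

1. Set $\Sigma:=\eta^2I$.
2. Let $Q$ be defined by $\Sigma$, and draw a fresh trajectory. For each $0\le t<T\le L$ with $Q(H_t)>0$ and each $o\in\mathcal O$, extend $H_t$ to length $T-1$ by sampling from $Q$, and append $o$ to obtain $x$. Sum, over $(t,T,o)$, the matrices
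$$G_{x,t}\big(\phi_t,\ \mathbb 1\{H_{t+1}=x_{t+1}\}\,\phi_{t+1}\big)\,Z_x^\top .$$
3. Let $\hat{\mathbf C}$ average $\operatorname{poly}(p,1/\eta)$ independent repetitions of Line 2.
4. If $\|\Sigma^{-1/2}\hat{\mathbf C}\|_F>1$, set $\Sigma:=\Sigma+\hat{\mathbf C}\hat{\mathbf C}^\top$ and return to Line 2.

**Output:** $Q$.

---

**Theorem 4 (Certificates suffice).** *Let $0<\xi\le1\le\Gamma$. With $\eta=\xi/\Gamma$, Algorithm 2 always halts in time $\operatorname{poly}(N,d,\Gamma,1/\xi)$. If a certificate of norm at most $\Gamma$ and error $\xi$ exists, then with probability at least $0.99$,*

$$\mathrm{TV}(P,Q)\le(Nd)^{O(1)}\sqrt{\xi\log(2\Gamma/\xi)}.$$

Theorem 2(a) follows by running Algorithm 2 once on $\phi^+$. For Theorem 2(b), we run it on every hidden block in the grid, reusing the same data, and select among the outputs. All proofs for this section, and the deductions of Theorems 1 and 2 and Corollary 1, are in Appendix B.

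## 5 Related Work

The PSR-$f$, linear relevance and the count of missing tests are due to Jiang, Kulesza and Singh [1]. Their experiments also question whether the smallest singular value explains the performance of spectral learning. Theorem 1 shows that a learner need not depend on it, though we do not analyze their estimator.

Efficient learning from independent trajectories is known for well-conditioned full-rank HMMs [3, 4] and for generic or structured overcomplete ones [5, 6]. Golowich, Moitra and Rohatgi [7] obtain quasi-polynomial time under observability, with an exponent that grows with $1/\gamma$. Zhang et al. [8] use an additional backward observability condition for parameter recovery. Weiss and Nadler [9] treat HMMs with two aliased states, and Kakade et al. [10] list the learnability of aliased HMMs as a long-standing open problem. Polynomial sample bounds without efficient algorithms go back to Abe and Warmuth [11], so the contribution of part (b) is its running time. With conditional queries, which we do not use, all low-rank distributions are efficiently learnable [10, 12].

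Several ingredients are borrowed. The closest algorithmic precedent is that of Golowich, Liu and Shetty [13]. Using logit queries, they solve a convex program along each sequence and enlarge their basis under an elliptical potential argument. The view of history features as instruments is from Hefny et al. [14], and Sun et al. [15] train on the outputs of the current filter. Random compression of tests appears in [16]. Our greedy enlargement is a thresholded form of the test construction in [2].

The lower bound below combines Jaeger's probability clock [17] with the Fourier argument of Blum et al. [18]. Sharan et al. [19] give related conditional lower bounds for large alphabets.

## 6 Lower Bounds

### 6.1 The exponent is tight for statistical queries

A statistical query (SQ) algorithm of tolerance $\omega$ sees the system only through expectations of $[-1,1]$-valued functions of a trajectory, each reported with adversarial error at most $\omega$. When $m=0$, the algorithm of Theorem 1(a) can be run in this model, since it uses the data only to estimate $\mathbf C$.

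**Theorem 5.** *Let $r\ge7$, $|\mathcal O|\ge2$, $k=\lfloor(r-4)/3\rfloor$ and $q=\lfloor(L-1)/(16k^2)\rfloor\ge1$. Suppose an SQ algorithm makes at most $n$ queries of tolerance $\omega$ and learns every instance of deficiency at most $r$ to accuracy $1/40$. Then*

$$n/\omega^2\ \ge\ \tfrac14\big(q(|\mathcal O|-1)\big)^k.$$

For $L\ge100r^4$, the right side is $(L|\mathcal O|)^{\Omega(r)}$. Thus both the horizon and the alphabet size must carry an exponent linear in $r$.

### 6.2 A small model is not enough

One might expect the size of the PSR-$f$ to control the cost equally well. A transformed PSR-$f$ [1] predicts $P(o|h)=\beta_o^\top b(h)$ and updates its state by

$$b(ho)=\frac{B_ob(h)}{\beta_o^\top b(h)}+U_f^\top f(ho).$$

Such a model can be tiny while the deficiency is large, and it can then hide a noisy parity.

**Proposition 1.** *For all large $n$, there is a function $f$ with $m=O(n)$ for which the following holds. For every parity on $n$ bits, some transformed PSR-$f$ of model rank 4 generates its first $n+1$ observations within TV distance $O(n4^{-n})$ of a uniform example of that parity with noise rate $1/4$. Each $B_o$ has only one nonzero entry.*

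Both proofs are in Appendix C.

## 7 Conclusions

The number of dimensions that a state representation misses governs the cost of completing it. Bounded deficiency gives polynomial-time learning with no conditioning assumptions, and the exponent is optimal up to a constant for SQ algorithms.

Our polynomials are large, and the output is a least squares predictor rather than a PSR-$f$. We do not prove that the sample complexity matches the PSR-$f$ parameter count. It also remains open whether the exponents of $m$ and $1/\varepsilon$ in the running time must grow with $r$.

## Appendix

## A Proofs of Sec. 3.1

**A well-conditioned basis** Let $\mathcal U\subseteq\mathcal W\subseteq\mathcal V$ and $n=\dim\mathcal W$. By John's theorem [20], $\mathcal W$ has a Euclidean norm with $\|g\|_\infty\le|g|\le\sqrt n\|g\|_\infty$. Rescale it so that the constant function $1$ has norm one. Choose an orthonormal basis $\mathbf g=(g_1,\dots,g_n)$ with $g_1=1$ whose initial elements span $\mathcal U$. Then

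$$n^{-1/2}\|a\|\le\|a^\top\mathbf g\|_\infty\le n^{1/2}\|a\|\qquad\text{for all }a\in\mathbb R^n. \tag{5}$$

In particular, $\|\mathbf g(s)\|\le\sqrt n$ for every state $s$.

**Lemma 1.** *Let $\mathbf g$ be such a basis, and suppose that matrices $B_o$ satisfy*

$$\sup_s\|\tau_o\mathbf g(s)-B_o\mathbf g(s)\|\le\alpha\le N^{-4}.$$

*Let $k<n$, and suppose $g_1,\dots,g_{n-k}$ are $(\Gamma',\nu')$-visible through time $L$, where $\Gamma'\ge1$. Let $E$ include $\mathbb R^k$ as the last $k$ coordinates of $\mathbb R^n$. Let $U_o\in\mathbb R^{N\times n}$ have orthonormal columns, with $U_oE=E_0$.*

*Then $\|B_o\|\le2N$, and the hidden block $A_o=U_oB_oE$ admits a certificate of norm at most $N^3\Gamma'$ and error $N^5(\alpha+\nu')$.*

*Proof.* By (5), $\|B_o^\top a\|\le\sqrt n(\sqrt n+\alpha)\|a\|\le2N\|a\|$.

*Construction.* For $|h|=t$, write $\langle g\rangle(h)=\mathbb E[\mathbb 1\{H_t=h\}g(S_t)]$. The Markov property gives $\langle g\rangle(ho)=\langle\tau_og\rangle(h)$.

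For $t\ge1$, let the first $n-k$ rows of $R_t\in\mathbb R^{n\times d}$ be the visibility weights of $g_1,\dots,g_{n-k}$, using $(1,0,\dots,0)$ for $g_1$. Let the other rows be zero. Define $R_0v=v[1]\,\langle\mathbf g\rangle(\varnothing)$, and set

$$\Theta_{t,o}=U_o\,[\,-B_oR_t,\ \ R_{t+1}\,].$$

Since $\|R_t\|_F\le\sqrt N\Gamma'$, we have $\|\theta\|\le N(2N+1)\sqrt N\Gamma'\le N^3\Gamma'$.

For a track, put $b_t=R_tv_t+Ey_t$. Then

$$b_0=\langle\mathbf g\rangle(\varnothing),\qquad b_t[1]=v_t[1],\qquad e_t=U_{o_{t+1}}(b_{t+1}-B_{o_{t+1}}b_t). \tag{6}$$

*Condition (C1).* For $h\ne\varnothing$, let $y^*(h)$ be the last $k$ coordinates of $\langle\mathbf g\rangle(h)$. Put $b^*(h)=R_{|h|}v^*(h)+Ey^*(h)$. Visibility and the hypothesis on $B_o$ give, respectively,

$$\sum_{|h|=t}\|b^*(h)-\langle\mathbf g\rangle(h)\|\le n\nu',\qquad \sum_{|h|=t}\|\langle\mathbf g\rangle(ho)-B_o\langle\mathbf g\rangle(h)\|\le\alpha.$$

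By (6), the total residual is at most

$$L\big(|\mathcal O|\alpha+n\nu'+2N|\mathcal O|n\nu'\big)\le N^5(\alpha+\nu').$$

*Condition (C2).* Define $a_\varnothing=(1,0,\dots,0)^\top$ and $a_{ow}=B_o^\top a_w$. Unrolling (6) for the difference of two tracks gives the inequality of (C2) with $c(w)=\|a_w\|$. It remains to sum these weights. Let

$$m_j=\sup_s\sum_{|w|=j}|a_w^\top\mathbf g(s)|.$$

For a coordinate $i$, let $\sigma_w$ be the sign of $a_w[i]$. By (5),

$$\sum_{|w|=j}|a_w[i]|\le\Big\|\sum_{|w|=j}\sigma_wa_w\Big\|\le\sqrt n\,m_j.$$

Summing over $i$ gives $\sum_{|w|=j}\|a_w\|\le n^{3/2}m_j$.

Next, $a_{ow}^\top\mathbf g$ is within $\alpha\|a_w\|$ of $\tau_o(a_w^\top\mathbf g)$ at every state. Also, the operators $\tau_o$ are positive and sum to a Markov operator. Hence

$$m_{j+1}\le m_j+|\mathcal O|\alpha n^{3/2}m_j\le(1+N^{-3/2})\,m_j.$$

Since $m_0=1$, we get $m_j\le2$ for $j\le L$. Thus $\sum_{|w|=j}c(w)\le2N^{3/2}\le N^2$. ∎

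**Lemma 2.** *For $0<\delta\le1$, there is a space $\mathcal W$ with $\mathcal U\subseteq\mathcal W\subseteq\mathcal V$ such that every $g\in\mathcal W$ satisfies:*

*(i) $\operatorname{dist}_\infty(\tau_og,\mathcal W)\le\delta\|g\|_\infty$ for all $o$;*

*(ii) $g=\sum_{|w|\le r}\tau_wu_w$ for some $u_w\in\mathcal U$ with $\sum_w\|u_w\|_\infty\le(3/\delta)^r\|g\|_\infty$.*

*Proof.* Start from $\mathcal W_0=\mathcal U$. If (i) fails for $\mathcal W_j$, take a violating symbol $o$ and function $g_0$ with $\|g_0\|_\infty=1$, and adjoin $\tau_og_0$ to form $\mathcal W_{j+1}$. This stays inside $\mathcal V$, so the process stops after at most $r$ steps.

We prove (ii) for $\mathcal W_j$, with $j$ in place of $r$, by induction. It is trivial for $j=0$. Write $g\in\mathcal W_{j+1}$ as $g'+a\,\tau_og_0$ with $g'\in\mathcal W_j$. The violation of (i) gives $|a|\le\|g\|_\infty/\delta$, and so $\|g'\|_\infty\le(1+1/\delta)\|g\|_\infty$. Apply the induction hypothesis to $g'$ and $g_0$, and use $1+2/\delta\le3/\delta$. ∎

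***Proof of Theorem 3(a).*** Take $\mathcal W$ from Lemma 2, with a basis as in (5). Let row $i$ of $B_o$ hold the coefficients of a point of $\mathcal W$ nearest to $\tau_og_i$ in the sup norm. By (i), the first hypothesis of Lemma 1 holds with $\alpha=N\delta$.

Put $\Lambda=(3/\delta)^r$. By Lemma 1 with $k=0$, it suffices to show that every basis function is $(N^{O(1)}\Lambda,\,N^{O(1)}\Lambda\nu)$-visible from $\phi^+$ through time $L$. This is immediate if $r=0$, so let $r\ge1$.

*The compressed shifts are visible.* Define $D_i=\sum_{1\le|w|\le r}\zeta_i(w)\tau_w$. For $u\in\mathcal U$, the Markov property gives

$$\mathbb E[(D_iu)(S_t)\mid H_t]=\sum_{j=1}^r\mathbb E\big[\zeta_i(X_{t+1}\cdots X_{t+j})\,u(S_{t+j})\mid H_t\big].$$

In each term, replace $u(S_{t+j})$ by $\lambda_{t+j}^\top\phi_{t+j}$. Conditioning first on $H_{t+j}$ shows that this changes the term by at most $\nu\|u\|_\infty$ in mean absolute value. So $D_iu$ is $(rN\|u\|_\infty,\ r\nu\|u\|_\infty)$-visible from $\phi^+$. Also, $\|D_iu\|_\infty\le r\|u\|_\infty$.

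*Compression loses nothing modulo $\mathcal U$.* Let $\bar\tau_w$ and $\bar D_i$ be the matrices of the induced maps $\mathcal U\to\mathcal V/\mathcal U$, using the orthonormal basis of $\mathcal U$. Let $\Xi=\sum_{1\le|w|\le r}\bar\tau_w\bar\tau_w^\top$. Restrict to its range, which has dimension at most $r$, and choose coordinates there in which $\Xi=I$. Then $\mathbb E\,\bar D_i\bar D_i^\top=I$. Expanding the fourth moment of a sum with random signs gives

$$\mathbb E\|\bar D_i\bar D_i^\top\|_F^2\le\mathbb E\|\bar D_i\|_F^4\le3\Big(\sum_w\|\bar\tau_w\|_F^2\Big)^2\le3r^2.$$

By Chebyshev's inequality, $\|J^{-1}\sum_i\bar D_i\bar D_i^\top-I\|_F\le1/2$, except with probability at most $12r^2/J=0.01$. On this event, $\sum_i\bar D_i\bar D_i^\top\succeq\Xi$. Comparing support functions, the image of the unit ball under the block row $[\bar D_i]_i$ contains its image under $[\bar\tau_w]_w$.

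Now let $g$ be a basis function. By (ii) and (5), $g=\sum_w\tau_wu_w$ with $(\sum_w|u_w|^2)^{1/2}\le N\Lambda$. Hence

$$g=u'_0+\sum_{i=1}^JD_iu'_i$$

with all $u'_i\in\mathcal U$, and $|u'_i|\le N\Lambda$ for $i\ge1$. Equation (5) and the triangle inequality bound every $\|u'_i\|_\infty$, including $i=0$, by $N^{O(1)}\Lambda$. Visibility parameters add under sums, which proves the claim. ∎

***Proof of Theorem 3(b).*** Take $\mathcal W=\mathcal V$, a basis as in (5), and $k=\dim\mathcal V-\dim\mathcal U$. Invariance gives matrices with $\tau_o\mathbf g=B_o\mathbf g$. The first $n-k$ basis functions are $(N^{3/2},\sqrt N\nu)$-visible.

Apply Gram–Schmidt to the at most $2k$ columns of $[E,\ B_oE]$, and complete to an orthonormal basis of $\mathbb R^n$. This gives an isometry $U_o$ from $\mathbb R^n$ onto the first $n$ coordinates of $\mathbb R^N$, such that $U_oE=E_0$ and $U_oB_oE$ vanishes below row $2k$.

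Round the entries of $U_oB_oE$ toward zero to multiples of $\delta$, and call the result $A_o$. Its columns remain in the range of $U_o$. Its entries have magnitude at most $\|B_o\|\le2N$. Set

$$B'_o=B_o+U_o^\top(A_o-U_oB_oE)E^\top.$$

Then $U_oB'_oE=A_o$ and $\|B'_o-B_o\|\le\sqrt2\,k\delta$. Lemma 1 applies to $B'_o$ with $\alpha=N^2\delta\le N^{-4}$. ∎

## B Proofs of Sec. 4 and the Main Results

***Proof of Theorem 4.***

*Step 1: Termination.* Each $Z_x$ has Frobenius norm at most one. So the matrix computed on Line 2 has Frobenius norm at most $L^2|\mathcal O|\sqrt{2Nd}\le p^2$.

Each update multiplies $\det\Sigma$ by at least $1+\|\Sigma^{-1/2}\hat{\mathbf C}\|_F^2>2$. After $j$ updates, $\Sigma\preceq(\eta^2+jp^4)I$, and therefore $2^j\le(1+jp^4/\eta^2)^p$. So there are at most $K=O(p\log(2p/\eta))$ rounds, counting the last. Evaluating or sampling $Q$ takes at most $L|\mathcal O|$ least squares solves. This proves the time bound.

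*Step 2: Estimation.* Fix $t$ and a sequence $x$ with $|x|>t$ and $\mu(x)>0$. Consider the term of Line 2 indexed by $t$, $|x|$ and the last symbol of $x$. Given the trajectory and its features, this term produces $x$ with probability $\mathbb 1\{H_t=x_t\}\,\mu(x)/Q(x_t)$. By linearity, the expected contribution of $(t,x)$ is

$$\frac{\mu(x)}{Q(x_t)}\,G_{x,t}\big(v^*(x_t),v^*(x_{t+1})\big)Z_x^\top.$$

Summing shows that the estimator is unbiased for $\mathbf C$. Use $\lceil100Kp^4/\eta^2\rceil$ repetitions per round. By Chebyshev's inequality and a union bound, $\|\hat{\mathbf C}-\mathbf C\|_F\le\eta$ in all rounds with probability at least $0.99$. Assume this from now on.

*Step 3: The certificate stays small under $\Sigma$.* In any round, (3) gives

$$\|\mathbf C^\top\theta\|\le\sum_x\mu(x)\,\|G_x(v^*)^\top\theta\|\le\sum_x\mu(x)\sum_{t<|x|}\frac{\|e^*(x_t,o_{t+1})\|}{Q(x_t)}.$$

The sequences with prefix $ho$ have total $\mu$-mass at most $L|\mathcal O|Q(h)$. So (C1) bounds the right side by $N^2\xi$. Since $\eta\|\theta\|\le\xi$, the final $\Sigma$ satisfies

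$$\|\Sigma^{1/2}\theta\|\le\eta\|\theta\|+\sum_{\text{updates}}\|\hat{\mathbf C}^\top\theta\|\le2KN^2\xi=:\beta. \tag{7}$$

*Step 4: The final least squares values are moderate.* The true vectors $v^*$ are feasible in Algorithm 1. The normal equations therefore give $\langle Z_x,\Sigma^{-1/2}G_x(v^*-\hat v)\rangle=0$, and hence $\langle Z_x,\Sigma^{-1/2}G_x(v^*)\rangle=\rho(x)$. By the stopping rule and $\Sigma\succeq\eta^2I$,

$$\sum_x\mu(x)\rho(x)=\operatorname{tr}(\Sigma^{-1/2}\mathbf C)\le\sqrt p\,\|\Sigma^{-1/2}\mathbf C\|_F\le2\sqrt p. \tag{8}$$

*Step 5: Error on one sequence.* By (7), $\|G_x(\hat v)^\top\theta\|\le\beta\rho(x)$. By (3), some $\hat y$ completes $\hat v$ to a track with $\|e_t\|\le\beta\rho(x)Q(x_t)$ for all $t$. Comparing it with the true track through (C2) gives

$$|\hat p(x)-P(x)|\le\beta\rho(x)\kappa(x)+\kappa^*(x), \tag{9}$$

where, for $x=o_1\cdots o_T$,

$$\kappa(x)=\sum_{t<T}Q(x_t)\,c(o_{t+2}\cdots o_T),\qquad \kappa^*(x)=\sum_{t<T}\|e^*(x_t,o_{t+1})\|\,c(o_{t+2}\cdots o_T).$$

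Summing over prefixes and suffixes separately yields

$$\sum_x\kappa(x)\le L^2|\mathcal O|N^2\le N^5,\qquad \sum_x\kappa^*(x)\le LN^2\xi\le N^3\xi. \tag{10}$$

*Step 6: Total variation.* Nonzero nonnegative vectors $a,b$ satisfy

$$\tfrac12\Big\|\frac{a}{\|a\|_1}-\frac{b}{\|b\|_1}\Big\|_1\le\frac{\|a-b\|_1}{\|b\|_1}.$$

Taking positive parts cannot increase the error of $\hat p$. So whenever $P(h),Q(h)>0$,

$$\mathrm{TV}\big(P(\cdot|h),Q(\cdot|h)\big)\le\min\Big\{1,\ \sum_o\frac{|\hat p(ho)-P(ho)|}{P(h)}\Big\}.$$

This also holds when Algorithm 1 falls back to the uniform distribution, because the sum is then at least one.

Couple $P$ and $Q$ maximally at each step. Both reach $h$ together with probability at most $\min\{P(h),Q(h)\}$. Therefore

$$\begin{aligned}\mathrm{TV}(P,Q)&\le\sum_x\min\{\mu(x),\,|\hat p(x)-P(x)|\}\\&\le\sum_x\sqrt{\mu(x)\,\beta\rho(x)\kappa(x)}+\sum_x\kappa^*(x)\\&\le\sqrt{2\beta\sqrt p\,N^5}+N^3\xi.\end{aligned}$$

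The second line uses (9) and $\min\{a,b\}\le\sqrt{ab}$. The third uses Cauchy–Schwarz, (8) and (10). Substituting $\beta$ and $K$ completes the proof. ∎

***Proof of Theorem 2.*** Set $\delta=N^{-c_0}$ for a constant $c_0\ge6$ chosen below. Until $c_0$ is fixed, the constants in $O(\cdot)$ do not depend on it.

For (a), the features $\phi^+$ have dimension $N^{O(1)}$, and the table of signs has size $N^{O(r+1)}$. If $C$ is large enough in terms of $c_0$, then $(3/\delta)^r\nu\le\delta$. Theorem 3(a) supplies a certificate with

$$\xi=N^{O(1)-c_0},\qquad\Gamma=N^{O(1)}(3N^{c_0})^r.$$

Since $\log(2\Gamma/\xi)=O(c_0(r+1)\log N)$ and $r\le N$, Theorem 4 gives error at most $\sqrt{c_0}\,N^{O(1)-c_0/2}$. A sufficiently large absolute constant $c_0$ makes this at most $\varepsilon$. The cost is $N^{O(r+1)}$, and the success probability is at least $0.98$.

For (b), take $C\ge c_0$, so that $\nu\le\delta$. The grid of Theorem 3(b), over all $k\le r$, has $n_1=N^{O(1+c_0|\mathcal O|r^2)}$ points. Run Algorithm 2 at every point, using the same batches of trajectories in all runs. Every run halts in polynomial time. With probability at least $0.99$, the run at the correct point has error at most $\sqrt{c_0}\,N^{O(1)-c_0/2}$. Nothing is required of the other runs.

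We now use hypothesis selection [21]. Given $n_1$ distributions that can be sampled and evaluated, one of which is within $\varepsilon'$ of $P$, it finds one within $O(\varepsilon')$ with probability at least $0.99$. It uses $O(\log(2n_1)/\varepsilon'^2)$ samples from $P$ and $\operatorname{poly}(n_1,1/\varepsilon')$ operations and calls to the candidates. Choose $\varepsilon'$ to be a small constant multiple of $\varepsilon$, and fix $c_0$ large enough. Since $\log n_1=N^{O(1)}$, part (b) follows, again with probability at least $0.98$. ∎

***Proof of Theorem 1.*** Use the history chain. Put $\bar f=(1,f)$, $\mathcal V=\mathcal V_M$ and $\mathcal U=\mathcal V\cap\operatorname{span}\bar f$. Then $\mathcal U$ has codimension at most $r$, and $\dim\mathcal V\le m+r$. It remains to turn the possibly unbounded $f$ into bounded features.

Any finite set of vectors has a 2-approximate barycentric spanner, computable in polynomial time [22]. This is a linearly independent subset that expresses every member of the set with coefficients in $[-2,2]$.

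For each $t\le L+r$, draw $n_0$ histories of length $t$ and compute such a spanner $\bar f(h^1),\bar f(h^2),\dots$ of their values. Call a history $h$ of length $t$ *covered* if $\bar f(h)=\sum_ia_i(h)\bar f(h^i)$ with every $|a_i(h)|\le2$.

The covered set is determined by at most $m+1$ sample points and contains all the others. Take a union bound over these index sets and over $t$. The probability that the uncovered mass exceeds $\nu$ for some $t$ is at most

$$(L+r+1)(n_0+1)^{m+1}(1-\nu)^{n_0-m-1}.$$

This is at most $0.01$ for some $n_0=\operatorname{poly}(N,1/\nu)$.

Set $\phi_t=(1,a(H_t)/2)$ on covered histories and $\phi_t=(1,0)$ otherwise, padded with zeros to dimension $m+2$. Let $u\in\mathcal U$ have $\|u\|_\infty\le1$. On covered histories, $u(h)=\sum_ia_i(h)u(h^i)$. So the weights $2u(h^i)$ show that $u$ is $(2\sqrt{m+1},\nu)$-visible.

Apply Theorem 2 to fresh trajectories, with $2N$ in place of $N$ and the value of $\nu$ that it requires. The output of Algorithm 1 depends only on $\Sigma$ and the hidden block, so prediction does not use $f$. ∎

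***Proof of Corollary 1.*** Let $\mathcal V=\mathbb R^n$. Let $\phi_t$ consist of a one and the indicator vector of the next $\ell$ observations. Let $\mathcal U_0$ be the span of the right singular vectors of $\mathbf O$ with singular value at least $\gamma$, and set

$$\mathcal U=\operatorname{span}(\mathbf 1)\oplus(\mathcal U_0\cap\mathbf 1^\perp).$$

This space has codimension at most $r$. If $u\in\mathcal U$ and $\|u\|_\infty\le1$, then $u=a\mathbf 1+\mathbf O^\top\lambda$ with $|a|\le1$ and $\|\lambda\|\le\sqrt n/\gamma$. So $u$ is $(1+\sqrt n/\gamma,\,0)$-visible. Apply Theorem 2 with $N^2$ in place of $N$. ∎

## C Proofs of Sec. 6

***Proof of Theorem 5.*** Take $m=0$, so that the deficiency is the rank. Designate one symbol as a blank, and identify the other $a=|\mathcal O|-1$ symbols, the markers, with $\mathbb Z_a$.

*The systems.* There are $k$ phases. At each step of a phase, the system emits a blank with probability $1-\pi$, where $\pi=1/(2qk)$. Otherwise it emits a uniform marker, which ends the phase. Let $z\in\mathbb G=(\mathbb Z_q\times\mathbb Z_a)^k$ record each phase's number of blanks modulo $q$ and its marker.

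For a character $\chi$ of $\mathbb G$, the system $P_\chi$ then emits a label $Y\in\{\pm1\}$, encoded by two fixed symbols, with probability $(1+Y\operatorname{Re}\chi(z))/2$. It emits blanks thereafter. The system $P_0$ is the same but has a uniform label.

Call the label step phase $k+1$ and the remainder phase $k+2$. Let $I_i$ indicate phase $i$, and let $z(h)$ be the record so far, with zeros in unfilled positions. Consider the functions

$$I_i,\quad I_i\operatorname{Re}\chi(z(h)),\quad I_i\operatorname{Im}\chi(z(h))\quad(i\le k+1),\qquad I_{k+2}.$$

They span an invariant space. Indeed, each symbol in the first $k$ phases multiplies $\chi(z(h))$ by a constant that depends only on the symbol and the phase, and the label probability is linear in the listed functions. So every one of these systems has rank at most $3k+4\le r$.

*Separation.* Since $(1-\pi)^{qk}\ge1/2$, the law of $z$ has a density $D\in[1/2,2]$ with respect to the uniform law on $\mathbb G$. Under the uniform law, $(\operatorname{Re}\chi)^2$ has mean at least $1/2$. Hence $\mathbb E|\operatorname{Re}\chi(z)|\ge1/4$.

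The phases last $2qk^2$ steps in expectation. By Markov's inequality, the label appears by time $L$ with probability at least $7/8$. Thus, on the first $L$ observations,

$$\mathrm{TV}(P_\chi,P_0)\ge\tfrac12\big(\tfrac14-\tfrac18\big)=\tfrac1{16}.$$

*Queries.* For a query $\psi$, put $\bar\psi(z)=D(z)\,\mathbb E_0[\psi Y\mid z]$. Then

$$\mathbb E_\chi\psi-\mathbb E_0\psi=\operatorname{Re}\,\mathbb E_{\rm unif}[\bar\psi\chi],\qquad \mathbb E_{\rm unif}\,\bar\psi^2\le2.$$

By Parseval's identity, this difference exceeds $\omega$ in magnitude for at most $2/\omega^2$ characters.

Suppose $n/\omega^2<|\mathbb G|/4$, and run the algorithm with the answers $\mathbb E_0\psi$. Averaging over its randomness, there is a $\chi$ for which all these answers are valid for $P_\chi$ with probability at least $1/2$. The output is within $1/40$ of $P_0$ with probability at least $0.9$.

Now use the oracle for $P_\chi$ that answers $\mathbb E_0\psi$ whenever this is valid. With probability at least $0.4$, the output is within $1/40$ of $P_0$, and so more than $1/40$ from $P_\chi$. This contradicts the learning guarantee. ∎

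***Proof of Proposition 1.*** Let $\mathcal O=\{\pm1\}$, and let $\sigma\in\{0,1\}^n$ specify the parity. Let $f(h)$ be the indicator vector of the pair consisting of $\min\{|h|,n+1\}$ and the last symbol of $h$, with a separate coordinate for $\varnothing$. Define

$$s_t(o)=o^{\sigma_t}\ \ (t<n),\qquad s_n(o)=\tfrac12\,4^n\,o^{\sigma_n},\qquad s_t(o)=0\ \ (t>n).$$

Put $c_o(h)=-o\,s_{|h|+1}(o)$, and take

$$b(h)=\big(1,\,a(h),\,c_{+1}(h),\,c_{-1}(h)\big),\qquad \beta_o=\big(\tfrac12,\tfrac o2,0,0\big),\qquad a(\varnothing)=4^{-n}.$$

Let $B_o$ place $c_o(h)/2$ in the second coordinate and zero in the others. Choose $U_f$ so that

$$U_f^\top f(ho)=\big(1,\,-c_o(h),\,c_{+1}(ho),\,c_{-1}(ho)\big).$$

This is possible because the right side is determined by the indicator $f(ho)$. The resulting model satisfies

$$P(o|h)=\frac{1+o\,a(h)}2,\qquad a(ho)=\frac{c_o(h)}{1+o\,a(h)}-c_o(h)=\frac{s_{|h|+1}(o)\,a(h)}{1+o\,a(h)}.$$

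By induction, $|a(h)|\le2\cdot4^{-n}$ for $|h|<n$. So the first $n$ symbols are within TV distance $O(n4^{-n})$ of uniform. For $h=o_1\cdots o_n$,

$$a(h)=\tfrac12\big(1+O(n4^{-n})\big)\prod_{t\le n}o_t^{\sigma_t},$$

and $a$ vanishes on longer histories. All probabilities are therefore valid, and observation $n+1$ equals the parity with probability $3/4+O(n4^{-n})$. ∎
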